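# Online service caching under non-stationary demand: An exact lazy rounding approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-access edge computing; Service caching; Switching cost; Online rounding; Constrained online learning

**Abstract.** An edge server facing unpredictable demand has to randomize its cache. Redrawing the cache for every task makes hit counts concentrate but costs a linear number of service loads. Known low-switching roundings preserve hit counts only in expectation. We show that the two goals are compatible. Our algorithm, Exact Lazy Rounding (ELR), turns any fractional caching policy into an integral one whose vector of per-service hit counts has, at every time, *exactly* the law produced by independent redrawing. Beyond the loads needed to follow the policy, ELR makes $O(\sum_i\min\{V_i,\sqrt{V_i}\})$ expected loads, where $V_i$ is the variance of the hit count of service $i$. This term is optimal up to a constant on every input, even offline. We then study caching with unknown latencies, loading cost $D$, capacity $L$, quality-of-service (QoS) constraints and non-stationary demand. If the constraints can be met with a fixed margin on windows of length $W$, we obtain regret and realized violation $\tilde O(\sqrt{(DL+W)T})$ with high probability, independently of the number of services. Regret $\Omega(\sqrt{DLT})$ is unavoidable even with known latencies and no constraints.

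## 1. Introduction

Multi-access edge computing (MEC) shortens response times by running services close to their users. An edge server can host only $L$ of the $K$ services in the catalog, and tasks for the others go to the cloud. The operator must decide online which services to cache.

Chu et al. [1] posed this problem with three features that occur together in practice. Latencies are unknown, and a task reveals either its edge latency or its cloud latency. A QoS constraint prescribes the rate of tasks served at the edge. Loading a service is costly. Their guarantees assume i.i.d. demand, under which the server can learn one good cache and stop switching. Under arbitrary demand, the server must keep adapting and must randomize.

Randomization puts QoS and switching in conflict. Suppose there are two services, room for one, and a policy that wants each cached with probability $1/2$. In expectation it serves half of the $T$ tasks, whatever the demand. Tossing one coin at the start needs one load, but may serve no task at all. Tossing a coin before every task gives $\mathrm{Bin}(T,1/2)$ hits, but needs about $T/2$ loads. Existing online roundings [2–5] take only the fractional policy as input. We show that every such scheme suffers $\Omega(T^{2/3})$ in either loads or lost hits.

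In this paper we remove the conflict by using another feature of the model in [1]: the server sees every request, whether or not it is a hit. Our rounding, ELR, keeps the current cache statistically independent of the accumulated hit counts. One task reveals little through a large random count, so this independence seldom needs repair. In the example above, ELR gets exactly $\mathrm{Bin}(T,1/2)$ hits on every request sequence with $O(\sqrt T)$ expected loads. In general, it reproduces the joint law of all $K$ hit counts, and we prove a matching lower bound on its extra loads.

We then use ELR to learn. Our algorithm, Lazy Primal–Dual caching (LPD), handles all three features without stationarity. For a fixed feasibility margin and $W\le DL$, its regret is $\tilde O(\sqrt{DLT})$ with high probability, loading costs included. Unknown latencies and QoS constraints on the realized run therefore cost only logarithmic factors. By contrast, fully adversarial bandits with switching costs have regret $\tilde\Theta(T^{2/3})$ [6].

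Section 2 sets up the model. Section 3 presents ELR and its optimality, and Section 4 presents LPD. Section 5 reviews earlier work and Section 6 concludes. Proofs are in the appendices.

## 2. System model and problem formulation

### 2.1. System model

The integral and fractional caches are
$$\mathcal X=\{x\in\{0,1\}^K:\|x\|_1\le L\},\qquad \mathcal Y=\{y\in[0,1]^K:\|y\|_1\le L\}.$$
Unlike [1], where a slot aggregates many tasks, we use one slot per task. In slot $t\le T$ the server chooses $x_t\in\mathcal X$, and then a task for service $i_t$ arrives. It is a *hit* if $x_{t,i_t}=1$ and a *miss* otherwise. The server observes $i_t$ and the latency of this task.

The requests form an arbitrary random process, possibly deterministic, that does not react to the server's decisions. Successive hits of service $i$ have i.i.d. latencies in $[0,1]$ with unknown mean $m_i$. Its misses have i.i.d. latencies in $[0,1]$ with unknown mean $c_i$. These sequences are independent of each other and of the requests. Put $\Delta_i=c_i-m_i$.

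For a sequence $y_1,\dots,y_T\in\mathcal Y$ with $y_0=0$, let
$$\mathrm{Load}(y)=\sum_t\|(y_t-y_{t-1})^+\|_1 .$$
Each load costs $D$, an integer with $1\le D\le T$. Start-up delay is charged through $D$ and is assumed not to bias the recorded latencies.

### 2.2. Problem formulation

There are $J\ge1$ known QoS constraints. Constraint $j$ credits a task for service $i$ with $g_j(i,z)=a_{ji}z-b_{ji}$, where $z$ is the hit indicator, and asks for nonnegative total credit. We assume $|a_{ji}|\le1$ and $|g_j(i,z)|\le1$ for $z\in[0,1]$. The constraint of [1] corresponds to $g(i,z)=z-h$. Per-tenant hit ratios also have this form.

Fix a budget $M\ge L$. A *schedule* is a sequence $u_t\in\mathcal Y$, each term a function of $i_1,\dots,i_{t-1}$, with $\mathrm{Load}(u)\le M$. Static caches are schedules for $M=L$. Split the horizon into windows of length $W$, where $W$ divides $T$. A schedule has *margin* $\sigma$ if, for every $j$ and every window $I$,
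$$\mathbb E\Big[\sum_{t\in I}g_j(i_t,u_{t,i_t})\,\Big|\,\text{requests before }I\Big]\ge\sigma W. \tag{1}$$
It is *feasible* if it has margin $0$.

For i.i.d. requests and $W=1$, every static cache that meets the constraints in the mean is feasible, as in [1]. For deterministic requests, the schedule may be chosen in hindsight. Constrained online learning needs some restriction of this kind [7], and windowed benchmarks go back to [8]. We assume that some schedule has a known margin $\rho\in(0,1]$.

Define
$$\mathrm{Reg}(u)=\sum_t\Delta_{i_t}(u_{t,i_t}-x_{t,i_t})+D\cdot\mathrm{Load}(x),$$
$$\mathrm{Vio}=\max_{j,t}\Big[-\sum_{s\le t}g_j(i_s,x_{s,i_s})\Big]^+ .$$
Both are evaluated on the caches actually hosted. The benchmark pays nothing for its own loads.

## 3. ELR and its performance

In this section the requests $i_t$ and the fractional caches $y_t$ are fixed sequences. The rounding sees $y_t$, chooses $x_t$, and only then sees $i_t$. Write $p_t=y_{t,i_t}$ and
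$$H_i(t)=\sum_{s\le t:\,i_s=i}x_{s,i},\qquad V_i(t)=\sum_{s\le t:\,i_s=i}p_s(1-p_s),\qquad V_i=V_i(T).$$

### 3.1. Algorithm

We need two operations on a random cache.

**Lemma 3.1.** *Let $\kappa=2\lceil\log_2K\rceil+1$. For each $y\in\mathcal Y$ there is a law $\mu_y$ on $\mathcal X$ with mean $y$. These laws admit the following polynomial-time operations.*

*(a) $\mathrm{Move}(y,y')$ turns a sample of $\mu_y$ into a sample of $\mu_{y'}$. It changes at most $\kappa\|y-y'\|_1$ coordinates in expectation.*

*(b) If $0<y_i<1$, $\mathrm{Flip}(y,i)$ turns a sample of $\mu_y(\cdot\mid x_i=b)$ into a sample of $\mu_y(\cdot\mid x_i=1-b)$. It loads at most one service.*

**Proof.** Given in Appendix A. □

The ingredients of this lemma are known. The law is tree-based dependent rounding [9], logarithmic stretch is due to [4], and (b) is a form of stochastic covering [10].

ELR keeps a counter $Z_i$ for each service, together with the mass function $f_i$ of that counter. After a request, an unusually large counter is evidence that the service is cached, and an unusually small one is evidence that it is not. ELR flips the service just often enough to cancel this evidence. When $D>1$, it adds phantom hits to the counter, which makes flips rarer.

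**Procedure 1** Exact Lazy Rounding with parameter $D$.

Start with $x=0$, $Z_i=0$, and $f_i$ the point mass at $0$. For $t=1,\dots,T$:

1. Apply $\mathrm{Move}(y_{t-1},y_t)$ to $x$ and host $x_t=x$.
2. Observe $i=i_t$. Put $p=p_t$ and $b=x_{t,i}$.
3. Add an independent $\mathrm{Bin}(D-1,p)$ variable to $Z_i$. Put $f=f_i*\mathrm{Bin}(D-1,p)$.
4. Add $b$ to $Z_i$ and call the result $z$. Set $f_i=f*\mathrm{Ber}(p)$.
5. Apply $\mathrm{Flip}(y_t,i)$ to $x$ with probability
$$(1-p)\Big(1-\frac{f(z)}{f(z-1)}\Big)^+\ \text{ if }b=1,\qquad p\Big(1-\frac{f(z-1)}{f(z)}\Big)^+\ \text{ if }b=0 .$$

**Theorem 3.2.** *For every input, ELR has the following properties.*

*(a) For every $t$, $x_t\in\mathcal X$ and $\mathbb E x_t=y_t$.*

*(b) After any slot $t$, the vector $Z$ has the law of $\sum_{s\le t}\xi_se_{i_s}$, where the $\xi_s\sim\mathrm{Bin}(D,p_s)$ are independent. In particular, for $D=1$ the hit vector $H(t)=Z$ has exactly the law obtained by redrawing the cache independently in every slot.*

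*(c) The number of loads satisfies*
$$\mathbb E\,\mathrm{Load}(x)\le\kappa\,\mathrm{Load}(y)+4\sum_i\min\big\{V_i,\sqrt{V_i/D}\big\}.$$

**Proof.** Given in Appendix B. □

**Remark.** Part (b) concerns the law at each single time; the law of the whole path is very different. This suffices for any objective that is a function of the hit counts at a given time, such as a hit ratio, a fairness index or a penalty for missing a service-level agreement. ELR need not know that function.

### 3.2. Lower bounds

For $D=1$, the second term in Theorem 3.2(c) is necessary on every input. The first is necessary up to the factor $\kappa$.

**Theorem 3.3.** *Fix any input. Let $x$ be a random sequence of caches, possibly chosen offline, with $\mathbb Ex_t=y_t$. Suppose each $H_i(t)$ has the same law as under independent redrawing. Then*
$$\mathbb E\,\mathrm{Load}(x)\ge\max\Big\{\mathrm{Load}(y),\ \frac18\sum_i\min\{V_i,\sqrt{V_i}\}\Big\}.$$

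Looking at the requests is also necessary, even if only concentration is wanted.

**Proposition 3.4.** *Let $K=2$, $L=1$ and $\mathbb Ex_t=y_t=(\frac12,\frac12)$ for all $t$. Suppose the law of $x$ does not depend on the requests, and $\mathbb E\,\mathrm{Load}(x)\le S$ for an integer $S$ with $4S\mid T$. Then on some request sequence, with probability at least $3/64$, there are at most $T/2-T/(12\sqrt S)$ hits.*

**Proof.** Both statements are proved in Appendix C. □

### 3.3. General configuration spaces

The same principle applies to services of unequal sizes, multiple instances and networks of servers. In this generality we count reconfigurations and make no claim about running time.

**Theorem 3.5.** *Let $\mathcal C$ be a finite set. Fix laws $\nu_t$ on $\mathcal C$, each revealed before slot $t$, and maps $\varphi_t:\mathcal C\to\{0,1\}^d$, each revealed after slot $t$. There is an online choice of $C_t\sim\nu_t$ such that every sum $S_t=\sum_{s\le t}\varphi_s(C_s)$ has the same law as under independent sampling, and*
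$$\mathbb E\,\#\{t:C_{t+1}\ne C_t\}\le\sum_{t<T}d_{\rm TV}(\nu_t,\nu_{t+1})+\sqrt{dT\ln(T+1)/2}.$$

**Proof.** Given in Appendix B. □

## 4. Switch-aware caching with unknown latencies

### 4.1. Algorithm

We run a fractional primal–dual learner and round it with ELR. Three obstacles must be dealt with.

First, ELR needs an input that is independent of its own coins, yet those coins decide which latencies are observed. We let the learner read only an initial segment of each sample sequence, whose length depends on *fractional* counts. Theorem 3.2 ensures that these samples have really been collected.

Second, a service with $n_i$ fractional hits costs about $\sqrt{Dn_i}$ in estimation error and flips. Summed over a large catalog, this is too much. We pay for it with an admission penalty inversely proportional to the number of requests the service has received.

Third, Theorem 3.2(c) holds only in expectation, so we use restarts in the spirit of [12]. Let
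$$B_t=1+\kappa\,\mathrm{Load}(y_1,\dots,y_t)+4\sum_i\sqrt{V_i(t-1)/D},$$
and let $\bar B_t$ be $B_t$ rounded up to a power of two. *Restarted ELR* starts a fresh copy of ELR whenever $\bar B_t$ changes. It also does so whenever the current copy proposes a cache that would raise that copy's own load count above $2\bar B_t$. Such a proposal is not hosted.

Our learner gives positive mass only to services already requested. Numbering services by first request, we may therefore take $\kappa=2\lceil\log_2T\rceil+1$.

For a failure probability $\delta\in(0,1)$, set
$$\ell=\Big\lceil10\ln\frac{10JT}{\rho\delta}\Big\rceil,\qquad \Gamma=D\ell^3,\qquad R=\ell\sqrt{(DM+W)T},$$
$$P=\ell\sqrt{DT/M},\qquad\Lambda=\frac8\rho,\qquad\eta=\frac1{\Lambda P},\qquad\gamma=\frac1{16R}.$$
Let $N_i(t)$ be the number of requests for $i$ up to and including slot $t$. Its fractional hit and miss counts are $n_{i,1}(t)=\sum_{s\le t:\,i_s=i}p_s$ and $n_{i,0}(t)=N_i(t)-n_{i,1}(t)$.

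**Procedure 2** Lazy Primal–Dual caching.

Start with $y_1=0$ and $\lambda_{j,1}=1/J$. For $t=1,\dots,T$:

1. Pass $y_t$ to restarted ELR and host its output. Serve the task $i=i_t$ and record its latency.
2. Let $k=\lfloor n_{i,1}(t)/2-7\Gamma\rfloor^+$. Let $\hat m_t=(\bar m-\sqrt{\ell/k})^+$, where $\bar m$ averages the *first* $k$ hit latencies of $i$. If $k=0$ or fewer than $k$ are available, put $\hat m_t=0$. Define $\hat c_t$ in the same way from $n_{i,0}(t)$ and the misses.
3. Put $\pi_t=\min\{1,P/N_i(t)\}$, $\;r_t=\hat c_t-\hat m_t-\pi_t$ and $G_t=r_t+\sum_j\lambda_{j,t}a_{ji}$.
4. If $N_i(t)\ge P$, let $y_{t+1}$ be the Euclidean projection of $y_t+\eta G_te_i$ onto $\mathcal Y$. Otherwise let $y_{t+1}=y_t$.
5. Put $\lambda_{j,t+1}=\lambda_{j,t}\exp(-\gamma g_j(i,p_t))$ for each $j$.

### 4.2. Performance analysis

**Theorem 4.1.** *For every request process that admits a schedule of margin $\rho$, and every feasible schedule $u$, LPD satisfies, with probability at least $1-\delta$,*
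$$\mathrm{Reg}(u)=O\Big(\big(\ell/\rho+\ell^2\big)\sqrt{(DM+W)T}\Big),\qquad \mathrm{Vio}=O\Big(\ell^2\sqrt{(DM+W)T}\Big).$$
*The implied constants are absolute.*

**Proof.** Given in Appendix D. □

**Theorem 4.2.** *Suppose $K\ge2L$, $L\mid M$ and $DM\mid T$. Let $m_i=0$ and $c_i=1$ be known, and let the constraints be vacuous. For every online policy there are a request sequence and a schedule $u$ with $\mathbb E\,\mathrm{Reg}(u)\ge\sqrt{DMT}/4$. If $M=L$, the schedule is static.*

**Proof.** Given in Appendix E. □

**Remark.** The violation at time $T$ can be made zero. Let $\bar V$ be the violation bound of Theorem 4.1 for margin $\rho/4$, and suppose $\varepsilon=2\bar V/T\le\rho/2$. Run LPD on the constraints $(g_j-\varepsilon)/2$. Each original constraint then has nonnegative total credit. Mixing $u$ with weight $\varepsilon/\rho$ of a schedule of margin $\rho$ makes it feasible for the new constraints, and adds at most $2\bar V/\rho$ to the regret.

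## 5. Related work

No-regret caching under adversarial requests was introduced in [13]. The $\sqrt{LT}$ lower bound is in [14], and switching costs are treated in [3, 15, 16]. These works assume known rewards, bound fractional or expected performance, and have no QoS constraint. Theorem 4.2 adapts the lower-bound arguments of [14, 16]. Caching with unknown costs under i.i.d. requests is studied in [1, 17].

The closest work on learning is by Levy, Touitou and Rosenberg [11], who obtain a competitive ratio for weighted paging with unknown weights. The idea of feeding samples to a fractional algorithm on its own timetable is theirs. They can force a sample by evicting and refetching a page. Here a sample requires a future task to find the service in the right state, which is why we need per-service concentration.

Lazy sampling by coupling consecutive decisions [18] and online cache rounding [2–5] preserve the marginals of each decision. Altschuler and Talwar [12] obtain high-probability bounds on regret and switches for a single loss. To our knowledge, none of these methods preserves the law of cumulative outcomes.

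Building a different process with prescribed one-time marginals is a classical theme [19]. Our flip rule resembles the reversal rule of lifted Markov chains [20]. Walks that preserve a law are also used in online discrepancy [21], where each vector is seen before its sign is chosen and sign changes are free.

The fractional part of LPD uses standard tools. These are gradient descent against a moving comparator [22] and the control of multipliers through a feasibility margin and interval regret [23, 24]. As in [1], we use lower confidence bounds for both latencies.

## 6. Conclusion and future work

A cache can reproduce the hit statistics of independent sampling exactly while switching rarely. We determined the number of extra loads this takes, and used the construction to obtain near-optimal regret for constrained service caching without stationarity. Three questions remain.

(1) *Biased samples.* Our analysis does not cover the case, raised in [1], where latencies recorded just after a load are unusable.

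(2) *Sharper bounds.* We do not claim optimal dependence on $\rho$, $W$ or the logarithmic factors.

(3) *Networks.* An efficient version of Theorem 3.5 would give an exact lazy rounding for cooperating servers.

## Appendix A. Proof of Lemma 3.1

**The law.** Place the services at the leaves of a complete binary tree of height $\lceil\log_2K\rceil$, padding with leaves of mass zero. Let $y(v)$ be the total mass below node $v$. We draw integer counts $n(v)$ from the top down, starting with $n(\mathrm{root})=\lfloor y(\mathrm{root})+U_0\rfloor\le L$ for $U_0$ uniform on $[0,1)$.

Let $v$ have children $l,r$, whose masses have fractional parts $\alpha,\beta$. Consider this law for the excess pair $(n(l)-\lfloor y(l)\rfloor,\ n(r)-\lfloor y(r)\rfloor)$:

| | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $\alpha+\beta\le1$ | $1-\alpha-\beta$ | $\alpha$ | $\beta$ | $0$ |
| $\alpha+\beta\ge1$ | $0$ | $1-\beta$ | $1-\alpha$ | $\alpha+\beta-1$ |

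Under this law, each of $n(l)$, $n(r)$ and $n(l)+n(r)$ is an unbiased rounding of the corresponding mass to an adjacent integer. Draw the pair conditionally on its sum being $n(v)$. By induction, its unconditional law is the one in the table. The leaf counts therefore form a vector in $\mathcal X$ with mean $y$. This defines $\mu_y$.

**Move.** Let $e_v\in\{0,1,2\}$ be the total excess to be split at $v$. Randomness is needed only when $e_v=1$. Put $A=\min\{\alpha,1-\beta\}$ and $B=\min\{\beta,1-\alpha\}$, so that $\Pr(e_v=1)=A+B$. Send the unit to the left if an independent uniform $U_v$ is below $\theta=A/(A+B)$. This expresses the cache as $F(y,U)$.

Given $x$, Move draws $U$ conditionally on $F(y,U)=x$ and returns $F(y',U)$. The conditional law is a product of uniform laws on intervals.

By the triangle inequality, we may assume that $y$ and $y'$ differ by $\varepsilon$ in one coordinate, and that each pair $y(v),y'(v)$ lies in a common interval $[k_v,k_v+1]$ with $k_v$ an integer. We may then use $k_v$ in place of the floor in both runs. This changes no output, because a split is forced when a child has integer mass.

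Let $d_v=\mathbb E|n(v)-n'(v)|$. If $e_v\neq e'_v$, the two children differ in total by exactly $|e_v-e'_v|$. If $e_v=e'_v$, they differ only when both excesses equal 1 and $U_v$ lies between $\theta$ and $\theta'$. Hence
$$d_l+d_r\le d_v+2\Pr(e_v=e'_v=1)\,|\theta-\theta'|.$$
The last term vanishes unless $v$ is an ancestor of the changed leaf. For an ancestor it is at most $2\varepsilon$, since
$$|\theta-\theta'|=\frac{|(A-A')B'+A'(B'-B)|}{(A+B)(A'+B')}\le\frac{\varepsilon}{A+B}$$
whenever the probability is nonzero. As $d_{\rm root}=\varepsilon$, the leaf differences sum to at most $\kappa\varepsilon$.

**Flip.** Call $v$ *high* if $n(v)=\lfloor y(v)\rfloor+1$ and *low* otherwise.

A subtree with a high root can be converted into one with a low root, with the correct conditional law, by evicting one leaf. To do so, redraw the children's counts given the new sum. In each row of the table, every possible pair with the smaller sum lies below every possible pair with the larger sum. So exactly one child drops by one. Recurse into that child and keep the other subtree. Raising a subtree is symmetric.

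The table also gives $\Pr(r\text{ high}\mid l\text{ high})\le\Pr(r\text{ high}\mid l\text{ low})$, and likewise with the children exchanged.

To change $x_i$ from 0 to 1, raise leaf $i$ and walk upward. Suppose node $l$ has just been raised and its sibling is $r$. If $r$ is high, then with probability
$$1-\frac{\Pr(r\text{ high}\mid l\text{ high})}{\Pr(r\text{ high}\mid l\text{ low})}$$
lower the subtree of $r$ and stop. If $r$ is not lowered, the parent has been raised, and we continue from there unless it is the root.

We claim that the new subtree of each ancestor of $i$ has its law conditional on $x_i=1$. Assume this for $l$. Given the old value of $n(l)$, the old subtree of $r$ is independent of both the old and the new subtree of $l$. The rule leaves it with its conditional law given the new value of $n(l)$, whether or not that value changed. This proves the claim for the parent.

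The operation loads $i$ and evicts at most one service. Exchanging high and low gives the reverse flip, which evicts $i$ and loads at most one service. □

## Appendix B. Proofs of Theorems 3.2 and 3.5

**Theorem 3.2(a) and (b).** We prove by induction that after step 1 of slot $t$, the variables $x,Z_1,\dots,Z_K$ are mutually independent with laws $\mu_{y_t},f_1,\dots,f_K$. This holds for $t=1$.

Step 3 preserves independence and gives $Z_i$ the law $f$. After step 4,
$$\Pr(Z_i=z,\,x_i=1)=pf(z-1),\qquad\Pr(Z_i=z,\,x_i=0)=(1-p)f(z).$$
On the event $Z_i=z$, step 5 moves mass $p(1-p)(f(z-1)-f(z))^+$ from $x_i=1$ to $x_i=0$. It moves mass $p(1-p)(f(z)-f(z-1))^+$ in the other direction. Afterwards,
$$\Pr(Z_i=z,\,x_i=1)=pf(z-1)+p(1-p)\big(f(z)-f(z-1)\big)=p\,f_i(z),$$
where $f_i$ is the updated law. Thus $x_i\sim\mathrm{Ber}(p)$ is independent of $Z_i$.

Before the flip, conditionally on $Z_i$, $b$ and the decision to flip, the cache has law $\mu_{y_t}(\cdot\mid x_i=b)$. By Lemma 3.1(b), afterwards it has law $\mu_{y_t}$ conditioned on the new value of $x_i$. Hence $x\sim\mu_{y_t}$ is independent of $Z_i$. The other counters were never consulted, so they remain independent of $(x,Z_i)$. The next Move does not consult the counters. This completes the induction, and (a) and (b) follow.

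**Theorem 3.2(c).** A change from $x$ to $x'$ makes $\frac12(\|x'-x\|_1+\|x'\|_1-\|x\|_1)$ loads. Also $\sum_t\|y_t-y_{t-1}\|_1=2\,\mathrm{Load}(y)-\|y_T\|_1$. So the Moves make at most $\kappa\,\mathrm{Load}(y)$ expected loads.

A sum of independent Bernoulli variables has a log-concave, hence unimodal, mass function. The probability of a flip in slot $t$ is therefore
$$p(1-p)\sum_z|f(z)-f(z-1)|=2p(1-p)\max f .$$
Let $s^2$ be the variance of $f$. Its characteristic function has modulus at most $e^{-2s^2\sin^2(\omega/2)}\le e^{-2s^2\omega^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion gives $\max f\le\sqrt{\pi/8}/s$. Together with $\max f\le1$, this yields $\max f\le(s^2+\frac14)^{-1/2}$.

Since $s^2=DV_i(t)-p(1-p)$, we obtain $\max f\le\min\{1,(DV_i(t))^{-1/2}\}$. Now sum over the requests for $i$, using
$$\sum_k\frac{v_k}{\sqrt{v_1+\dots+v_k}}\le2\sqrt{\textstyle\sum_kv_k}\qquad(v_k\ge0). \tag{2}$$
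The expected number of flips of $i$ is at most $\min\{2V_i,4\sqrt{V_i/D}\}$, and each flip loads at most one service. □

**Theorem 3.5.** We maintain that $C_t\sim\nu_t$ is independent of $S_{t-1}$, which gives the required law of $S_t$. After slot $t$, compute the conditional law $Q(\cdot\mid z)$ of $C_t$ given $S_t=z$. Draw $C_{t+1}$ given $C_t$ from a maximal coupling of $Q(\cdot\mid S_t)$ with $\nu_{t+1}$. This restores the invariant.

By Pinsker's and Jensen's inequalities,
$$\Pr(C_{t+1}\ne C_t)\le d_{\rm TV}(\nu_t,\nu_{t+1})+\sqrt{I(C_t;S_t)/2}.$$
Write $\mathrm{Ent}$ for Shannon entropy. Independence gives $\mathrm{Ent}(S_t\mid C_t)=\mathrm{Ent}(S_{t-1})$, so $I(C_t;S_t)=\mathrm{Ent}(S_t)-\mathrm{Ent}(S_{t-1})$. These terms sum to at most $d\ln(T+1)$. Cauchy–Schwarz finishes the proof. □

## Appendix C. Proofs of Theorem 3.3 and Proposition 3.4

**Theorem 3.3.** Convexity gives $\mathbb E\,\mathrm{Load}(x)\ge\mathrm{Load}(y)$, and the same holds for each coordinate.

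Fix a requested service $i$, and let $E_i$ be its expected number of loads. Index its requests by $k=1,\dots,N$. Let $b_k$ be the hit indicator, $p_k$ its mean, and $v_k=p_k(1-p_k)$. Let $f_k$ be the law of $S_k=b_1+\dots+b_k$.

Since the increments are 0 or 1, the marginal laws determine the transitions:
$$\Pr(S_{k-1}=z,\,b_k=1)=\Pr(S_k>z)-\Pr(S_{k-1}>z)=p_kf_{k-1}(z).$$
Compare the events $b_{k+1}=1$ and $b_k=1$ on each event $S_k=z$. This gives
$$\Pr(b_k=0,\,b_{k+1}=1)\ge\sum_z\big(p_{k+1}f_k(z)-p_kf_{k-1}(z-1)\big)^+\ge v_k\max f_{k-1}-(p_k-p_{k+1})^+ .$$
The last step uses $p_k(f_k(z)-f_{k-1}(z-1))=v_k(f_{k-1}(z)-f_{k-1}(z-1))$.

The left sides sum to at most $E_i$. The coordinatewise convexity bound also gives $E_i\ge p_N+\sum_{k<N}(p_k-p_{k+1})^+$. Adding the two bounds and using $p_N\ge v_N$,
$$2E_i\ge\sum_{k\le N}v_k\max f_{k-1}.$$
A density bounded by $a$ has variance at least $1/(12a^2)$. Applying this to $S_{k-1}$ plus an independent uniform variable on $[0,1]$ gives $\max f_{k-1}\ge(1+12V_i)^{-1/2}$. Therefore
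$$E_i\ge\frac{V_i}{2\sqrt{1+12V_i}}\ge\frac18\min\{V_i,\sqrt{V_i}\}.\qquad\square$$

**Proposition 3.4.** Exactly one service is cached in each slot, almost surely. Split time into $4S$ equal blocks, and send all tasks of each block to an independent uniformly chosen service.

Given $x$, the number of hits is $T/2+X$ with $X=\sum_k\epsilon_kd_k$. Here the $\epsilon_k$ are independent signs, and $|d_k|=T/(8S)$ on every block where $x$ is constant. With probability at least $1/2$ there are at most $2S$ loads. In that case $s^2=\sum_kd_k^2\ge T^2/(32S)$.

Given $x$, we have $\mathbb EX^4\le3s^4$. The Paley–Zygmund inequality and symmetry give $\Pr(X\le-s/2)\ge3/32$. Averaging over the signs yields a fixed request sequence with the stated property. □

## Appendix D. Proof of Theorem 4.1

Draw all latency sequences in advance. In the *ideal run*, step 2 of Procedure 2 reads the first $k$ entries whether or not they have been observed. Given the requests and the latency sequences, the ideal $y_t$ are deterministic, so Section 3 applies to them. We analyze this run and show that it coincides with the real one.

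Projection onto $\mathcal Y$ subtracts a common nonnegative number from all coordinates and clips them to $[0,1]$. So only coordinate $i_t$ can increase in slot $t$, and by at most $\min\{1,\eta|G_t|\}$. In particular, $p_t=0$ whenever $N_{i_t}(t)<P$.

**Step 1: rounding.** We claim that, with probability at least $1-\delta/2$, the following hold for all $i$, all $t$ and all $w\in\{\Delta,a_1,\dots,a_J\}$:
$$\mathrm{Load}(x)\le8\ell B_T, \tag{3}$$
$$\Big|\sum_{s\le t}w_{i_s}(x_{s,i_s}-p_s)\Big|\le\sqrt{2\Gamma T}, \tag{4}$$
$$|H_i(t)-n_{i,1}(t)|\le3\sqrt{\Gamma V_i(t)}+2\ell^3. \tag{5}$$

Call a maximal interval with constant $\bar B_t$ an epoch. Since $B_T\le1+(\kappa+2)T$, there are at most $\ell$ epochs. By Theorem 3.2(c), a fresh copy run to the end of its epoch makes at most $\bar B_t$ expected loads. By Markov's inequality it is rejected with conditional probability at most $1/2$. So, except with probability $\ell2^{-\ell}$, each epoch uses at most $\ell$ copies. Summing the geometric budgets gives (3).

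Next condition on the history at the start of a copy, and imagine the copy running without interruption over a fixed interval $I$. Its hit vector is $Z-Z'$, where $Z'$ counts phantom hits. By Theorem 3.2(b), each of $Z$ and $Z'$ has the law of a sum of at most $D|I|$ independent Bernoulli multiples of basis vectors.

Apply Hoeffding's inequality to $Z$ and $Z'$ separately. The $w$-weighted hit count on $I$ is then within $\sqrt{2D|I|\ell}$ of its mean, except with probability $4e^{-\ell}$. By Bernstein's inequality, the hit count of $i$ is within $3\sqrt{DV_{i,I}\ell}+2\ell$ of its mean, with the same exceptional probability. Here $V_{i,I}$ is the part of $V_i$ accumulated in $I$.

Take a union bound over the first $\ell^2$ copies, $T$ end slots and at most $T+J+1$ statistics. Summing over the copies with Cauchy–Schwarz gives (4) and (5). The total failure probability is at most $\ell2^{-\ell}+4\ell^2T(T+J+1)e^{-\ell}\le\delta/2$.

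For $b\in\{0,1\}$ we have $V_i(t)\le n_{i,b}(t)$, so the right side of (5) is at most $n_{i,b}(t)/2+7\Gamma$. Hits and misses deviate by the same amount. Hence every sample read by the ideal run has already been observed. By induction on $t$, the real and ideal runs coincide.

**Step 2: estimation.** By Hoeffding's inequality, except with probability $4T^2e^{-2\ell}\le\delta/4$, every average of the first $k\le T$ samples of a requested service is within $\sqrt{\ell/k}$ of its mean. If $n_{i,b}(t)\ge32\Gamma$, then $k\ge n_{i,b}(t)/4$. Otherwise we use that the error is at most 1. In both cases, for $i=i_t$,
$$0\le m_i-\hat m_t\le6\sqrt{\Gamma/n_{i,1}(t)},\qquad0\le c_i-\hat c_t\le6\sqrt{\Gamma/n_{i,0}(t)}. \tag{6}$$

**Step 3: an inequality on every interval.** Put $\Phi_t=\sum_j\lambda_{j,t}$. Let $\tau$ be the first $t\le T+1$ with $\Phi_t>\Lambda$, or $\infty$ if there is none. For $t<\tau$ we have $|G_t|\le2+\Lambda\le2\Lambda$.

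Fix a schedule $u$ of margin $\sigma\in\{0,\rho\}$. Put $q_t=u_{t,i_t}$ and $\bar u_i=\max_tu_{t,i}$, so that $\sum_i\bar u_i\le M$. Let $I=[t',t'')$ with $t''\le\min\{\tau,T+1\}$.

In a slot with a gradient step, nonexpansiveness of the projection gives
$$G_t(q_t-p_t)\le\frac{\|y_t-u_t\|_2^2-\|y_{t+1}-u_t\|_2^2}{2\eta}+2\eta\Lambda^2 .$$
In the other slots the numerator is zero and the left side is at most $2\Lambda\bar u_{i_t}$. Each service has fewer than $P$ such slots.

Over $I$, the numerators sum to at most $2L+2\sum_t\|u_t-u_{t-1}\|_1\le6M$. Using $MP\le R$ and $2T/P\le R$,
$$\sum_{t\in I}G_t(q_t-p_t)\le3M/\eta+2\eta\Lambda^2T+2\Lambda MP\le6\Lambda R. \tag{7}$$

Now condition on the latency sequences, which are independent of the requests. For a window with first slot $s$, let
$$X=\mathbf 1\{s<\tau\}\sum_j\lambda_{j,s}\sum_{t\text{ in the window}}\big(g_j(i_t,q_t)-\sigma\big).$$
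Given the earlier requests, $X$ has nonnegative mean by (1), and it lies in an interval of length $2\Lambda W$. By the Azuma–Hoeffding inequality, except with probability $T^2e^{-\ell}\le\delta/8$, every sum of $X$ over consecutive windows is at least $-\Lambda\sqrt{2WT\ell}$.

Before $\tau$, the vector $\lambda_t$ moves by at most $2\gamma\Lambda$ per slot in the $\ell_1$ norm. Replacing $\lambda_s$ by $\lambda_t$ therefore costs at most $4\gamma\Lambda WT$. The incomplete windows at the two ends of $I$ cost at most $4\Lambda W$. These three error terms total at most $\Lambda R$, so for all $I$ simultaneously,
$$\sum_{t\in I}\sum_j\lambda_{j,t}g_j(i_t,q_t)\ge\sigma\sum_{t\in I}\Phi_t-\Lambda R. \tag{8}$$

The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives, for $t<\tau$,
$$\Phi_{t+1}-\Phi_t\le-\gamma\sum_j\lambda_{j,t}g_j(i_t,p_t)+\gamma^2\Lambda. \tag{9}$$
By definition,
$$G_t(q_t-p_t)=r_t(q_t-p_t)+\sum_j\lambda_{j,t}\big(g_j(i_t,q_t)-g_j(i_t,p_t)\big).$$
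Combining (7)–(9) with $\gamma T\le R$ yields
$$\sum_{t\in I}\big(r_t(q_t-p_t)+\sigma\Phi_t\big)+16R\,(\Phi_{t''}-\Phi_{t'})\le8\Lambda R. \tag{10}$$
We use (10) for the given feasible schedule and for one schedule of margin $\rho$. The failure probabilities so far total at most $\delta$.

**Step 4: violation.** Suppose $\tau\le T+1$. Let $t'$ be the last slot before $\tau$ with $\Phi_{t'}\le\Lambda/2$; it exists because $\Phi_1=1$. Since $\Phi$ changes by a factor of at most $e^\gamma<2$ per slot, $\Phi_t\ge\Lambda/4=2/\rho$ on $[t',\tau)$.

Apply (10) on this interval with $\sigma=\rho$. Every summand is nonnegative because $|r_t|\le2$, and $16R(\Phi_\tau-\Phi_{t'})>8\Lambda R$. This is a contradiction, so $\tau=\infty$.

Thus $\lambda_{j,t+1}\le\Lambda$ for all $j$ and $t$, which means
$$-\sum_{s\le t}g_j(i_s,p_s)\le16R\ln(J\Lambda)\le16\ell R .$$
With (4), this gives $\mathrm{Vio}\le18\ell R$.

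**Step 5: regret.** For the feasible schedule, (10) on the whole horizon gives
$$\sum_tr_t(q_t-p_t)\le(8\Lambda+16)R. \tag{11}$$
Write $n_i=n_{i,1}(T)$ and $N_i=N_i(T)$, and let sums over $i$ range over requested services. For $i=i_t$,
$$\Delta_i=r_t+(c_i-\hat c_t)-(m_i-\hat m_t)+\pi_t .$$
We multiply by $q_t-p_t$ and bound the remaining terms.

For the estimation errors, use $q_t-p_t\le\bar u_i(1-p_t)$ and $p_t-q_t\le p_t$. By (6), (2) and Cauchy–Schwarz, they contribute at most
$$12\sum_i\bar u_i\sqrt{\Gamma N_i}+12\sum_i\sqrt{\Gamma n_i}\le12\sqrt{\Gamma MT}+12\sum_i\sqrt{\Gamma n_i}. \tag{12}$$

For the penalty, $p_t>0$ implies $\pi_t=P/N_{i_t}(t)\ge P/N_{i_t}$. Hence
$$\sum_t\pi_t(q_t-p_t)\le MP(1+\ln T)-P\sum_in_i/N_i. \tag{13}$$

For the loads, $\mathrm{Load}(y)\le2\eta\Lambda T=2T/P$, $\;\kappa\le\ell$ and $V_i\le n_i$. So (3) gives
$$D\cdot\mathrm{Load}(x)\le8\ell D+16\ell^2DT/P+32\sum_i\sqrt{\Gamma n_i}\le24R+32\sum_i\sqrt{\Gamma n_i}. \tag{14}$$

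Add (11)–(14) and the rounding error (4) for $w=\Delta$. By the AM–GM inequality, the terms that depend on individual services satisfy
$$\sum_i\Big(44\sqrt{\Gamma n_i}-\frac{Pn_i}{N_i}\Big)\le\sum_i\frac{484\,\Gamma N_i}{P}=\frac{484\,\Gamma T}{P}\le484\,\ell R .$$
Each of $\sqrt{\Gamma MT}$, $\sqrt{\Gamma T}$ and $MP(1+\ln T)$ is at most $\ell R$. Therefore $\mathrm{Reg}(u)\le64R/\rho+O(\ell R)$. □

## Appendix E. Proof of Theorem 4.2

Generate the requests in runs of $D$ identical tasks, choosing the service of each run independently and uniformly among $2L$ services. With probability at most $1/2$, this service is cached when the run begins, and the policy gets at most $D$ hits. Otherwise any hit requires a load during the run, and the net gain is at most zero. So expected hits minus expected loading cost is at most $T/2$.

Split time into $M/L$ equal phases, each with $TL/(DM)$ runs, and group the services into $L$ pairs. In each phase the benchmark caches the more requested member of each pair. It makes at most $M$ loads.

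For one pair in one phase, let $X$ be the difference between the two numbers of runs. Then $\mathbb EX^2=s^2$ with $s^2=T/(DM)\ge1$, and $\mathbb EX^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|X|\ge s/2$.

There are $M$ combinations of a pair and a phase, so the benchmark's expected number of hits is at least
$$\frac T2+M\cdot\frac D2\cdot\frac s2=\frac T2+\frac{\sqrt{DMT}}4 .$$
Some fixed request sequence attains at least this average gap. For that sequence, the benchmark is a deterministic schedule. □
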